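# The Boundary Between Learnable and Nonlearnable Inaccurate Copies

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Shvaytser showed that shaky copies of a binary $n\times n$ picture, in which black pixels move within a $k\times k$ neighborhood, $k=2r+1$, are learnable from positive examples. We determine how far this result extends when a black pixel of either picture may account for at most $c$ black pixels of the other. The original concept has $c=k^2$, and every smaller $c$ is nonlearnable from positive examples. More generally, let the learner accept displacements up to $R\ge r$, under the same bound $c$. For fixed accuracy and confidence, $O(n^2)$ positive examples and polynomial time suffice if $c+(R-r+1)^2>k^2$. Otherwise $2^{\Omega(n^2/k^2)}$ positive examples are necessary, and efficient learning with counterexamples is at least as hard as learning DNF. When $c=1$ and $R<3r$ it is at least as hard as factoring Blum integers. For fixed $k$ and $c$, letting the learner exceed the bound $c$ by one restores learnability.**

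*Index Terms*—**Bottleneck distance, learnability, lower bounds, positive examples, visual concepts.**

## I. Introduction

A person who copies a line drawing misplaces the ink, but uses roughly the right amount of it. In this paper we ask whether a machine can learn both properties from examples.

Shvaytser [17] called a picture a *$k$-inaccurate copy* of a template when each black pixel of either picture has a black pixel of the other in its $k\times k$ neighborhood. He showed that this concept is learnable, in the distribution-free model of Valiant [20], from $O(n^{2k^2})$ positive examples. His definition ignores the amount of ink, so that a solid $k\times k$ blot is a copy of a single dot. Consider the following refinement:

> Each black pixel of either picture is charged to a nearby black pixel of the other, and no pixel is charged more than $c$ times.

We call $c$ the *ink bound*, and write $k=2r+1$. The value $c=k^2$ gives the concept of [17]. The value $c=1$ describes a hand that conserves ink exactly, and the concept is then a ball of radius $r$ in the bottleneck distance.

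We show that the result of [17] lies exactly at the limit of what can be learned. Lowering the ink bound from $k^2$ to $k^2-1$ only forbids charging an entire blot to one dot. For fixed $k$, this raises the number of positive examples from $\Theta(n^2)$ to $2^{\Theta(n^2)}$.

A designer may respond by asking for less. The machine is trained on copies with displacement $r$, and is required to reject only pictures that are not copies even with a larger displacement $R$. We prove that this task is learnable from positive examples precisely when

$$c+(R-r+1)^2>k^2 .$$

For example, with $5\times5$ neighborhoods ($r=2$) the boundary is:

| Tolerated displacement $R$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Smallest learnable ink bound $c$ | 25 | 22 | 17 | 10 | 1 |

Unless DNF is learnable, counterexamples do not move this boundary.

Copies without an ink bound are balls in the Hausdorff distance. Efficient algorithms for such patterns were given by Goldberg, Goldman, and Scott [7] on the line, and by Goldman, Kwek, and Scott [8] on grids of fixed dimension. Goldberg's NP-completeness results [6] concern finding a consistent pattern, whereas our lower bounds allow any representation. Kushilevitz and Roth [14] showed that certain other visual concepts are as hard to learn as DNF.

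The closest result on tolerance is that of Ashlagi, Livni, Moran, and Waknine [2]. They observe that the triangle inequality makes metric balls learnable when $R\ge3r$, and construct an abstract metric space in which smaller $R$ fails. Their observation gives the last column of the table. Our case $c=1$ shows that the factor 3 is already necessary for the bottleneck distance between pictures, where the obstacle with counterexamples is computational. For $1<c<k^2$ the triangle inequality is insufficient, because ink bounds multiply when a copy is copied. We use a pair of linear programs instead.

Section II contains definitions and known tools. The main theorem is stated in Section III. Its learning algorithms are given in Section IV, and its lower bounds in Section V.

## II. Preliminary Definitions

Let $X=\{1,\dots,n\}^2$ be the set of pixels, with distances measured in the maximum norm. We write $\Gamma_t(A)$ for the set of pixels within distance $t$ of $A$. A picture is identified with its set of black pixels and with the indicator function of that set. For a function $w$ on $X$, put $w(A)=\sum_{p\in A}w(p)$. Throughout, $R\ge r\ge1$ and $C\ge c\ge1$ are integers, and

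$$k=2r+1,\qquad s=R-r+1 .$$

*Definition 1:* A picture $Q$ *$(r,c)$-fits* a picture $P$ if each pixel of $Q$ can be charged to a pixel of $P$ within distance $r$, with no pixel charged more than $c$ times. $Q$ is an *$(r,c)$-copy* of $P$ if each of them $(r,c)$-fits the other.

By Hall's theorem, $Q$ $(r,c)$-fits $P$ if and only if

$$Q(A)\le c\,P(\Gamma_r(A))\quad\text{for all }A\subseteq X. \tag{1}$$

*Definition 2:* In learning *with tolerance $(R,C)$*, the positive examples of a template $P$ are its $(r,c)$-copies. Its counterexamples are the pictures that are not $(R,C)$-copies of $P$.

a) The class is *learnable* if some algorithm does the following for every $P$, all $\epsilon,\delta>0$, and all distributions $D^+,D^-$ on the two kinds of examples. It samples from $D^+$ and $D^-$, and with probability at least $1-\delta$ outputs a rule whose error on each is less than $\epsilon$. The algorithm and the rule run in time polynomial in $n,1/\epsilon,1/\delta$.

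b) The class is *learnable from positive-only examples* if, in addition, only $D^+$ is sampled and a successful rule accepts no counterexample.

Tolerance $(r,c)$ gives ordinary learnability, as in [17].

### A. Hardness of Learning Boolean Formulas

The following results allow both kinds of examples, and any representation that can be evaluated in polynomial time.

*1) DNF:* Assume that for every $d$ there is a $K$ such that random $K$-SAT formulas with $\nu$ variables and $\nu^d$ clauses cannot be refuted in polynomial time. Then DNF is not learnable in time polynomial in the number of variables and terms [5]. By complementation, learning CNF is the same problem.

*2) General formulas:* If boolean formulas are learnable in time polynomial in their size and number of variables, then RSA can be inverted and Blum integers factored in probabilistic polynomial time [11].

### B. A Criterion for Nonlearnability

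The number of positive examples needed for ordinary learning is governed by the VC dimension of the intersection closure of the class [15], [18], [12]. A recent account is given in [9]. The nonlearnability lemma of [17] requires closure under all permutations of the pixels, which our classes lack. We use the standard argument behind these results in the following form.

*The Exclusion Lemma:* Let $(P_i,Q_i)$, $1\le i\le M$, be pairs of pictures, with $M\ge8$. Suppose that $Q_i$ is a counterexample of $P_i$, and that $Q_j$ is a positive example of $P_i$ whenever $j\ne i$. Then learning from positive-only examples with $\epsilon=\delta=1/4$ requires at least $M/2$ examples, regardless of running time.

*Proof:* The hypotheses imply that the $Q_j$ are distinct. Choose $i$ uniformly, take $P_i$ as the template, and let $D^+$ be uniform on $\{Q_j:j\ne i\}$. Given fewer than $M/2$ examples and the random choices of the algorithm, $i$ is uniform among more than $M/2$ unseen indices. A successful rule rejects fewer than $M/4+1$ of the $Q_j$, and $Q_i$ must be one of them. The probability of success is therefore less than $(M/4+1)/(M/2)\le3/4$. □

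## III. Locating the Boundary

*The Boundary Theorem:* Fix $r,c,R,C$, and consider learning $(r,c)$-copies with tolerance $(R,C)$.

a) If $c+s^2>k^2$, they are learnable from $\lceil 3n^2/(\epsilon\delta)\rceil$ positive-only examples.

b) If $C>c$, they are learnable from $2^{O(r^2c^2)}n^2/(\epsilon\delta)$ positive-only examples.

c) If $C=c$ and $c+s^2\le k^2$, learning from positive-only examples with $\epsilon=\delta=1/4$ requires $2^{\Omega(n^2/k^2)}$ examples, regardless of running time. This holds once $n/k$ exceeds an absolute constant, and the implied constant is absolute.

d) Under the conditions of c), learnability with counterexamples implies that DNF is learnable. If also $c=1$, it implies that boolean formulas are learnable.

The quantity $k^2-s^2$ enters the two sides of the theorem differently. The lower bound for $c\ge2$ must place $c$ pixels in a neighborhood while avoiding an $s\times s$ corner. The algorithm relies on the following inequality, which says that cutting off a corner is the most economical way to separate two sets.

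*The Separation Lemma:* If $A$ and $B$ are nonempty subsets of a $k\times k$ square, at distance at least $s\ge1$ from each other, then $|A|+|B|\le k^2-s^2+1$.

*Proof:* Let $d\ge s$ be the distance between $A$ and $B$. Take a subsquare $H$ with $d+1$ pixels on a side that contains a closest pair. Two pixels of $H$ are at distance $d$ only if they lie on opposite sides of $H$. Hence $A\cap H$ and $B\cap H$ lie on its border. We claim that together they have at most $2d+2$ pixels.

- If one of them is a single pixel, the other lies within two adjacent sides, which have $2d+1$ pixels.
- If both consist of corners, they have at most $4\le2d+2$ pixels.
- Otherwise both have at least two pixels, and we may assume that $A$ contains a pixel of the left side that is not a corner. This confines $B\cap H$ to the right side. Two distinct pixels on the right side then confine $A\cap H$ to the left side.

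Thus at least $(d+1)^2-(2d+2)=d^2-1\ge s^2-1$ pixels belong to neither set. □

## IV. Learnable Copies

Both algorithms of this section output a rule that does not depend on the order of the examples. We count the examples they need by a standard observation. Suppose that, among any $N+1$ positive examples, at most $\Delta$ are rejected by the rule learned from the other $N$. By symmetry, the expected error on $D^+$ is at most $\Delta/(N+1)$. By Markov's inequality it is then enough to take

$$N\ge \Delta/(\epsilon\delta). \tag{2}$$

### A. Tolerance in Displacement

We prove part a). Assume $c+s^2>k^2$. It suffices to treat $C=c$. By the Separation Lemma, if $A$ and $B$ are at distance at least $s$ and $\Gamma_r(p)$ meets both, then

$$|\Gamma_r(p)\cap A|+|\Gamma_r(p)\cap B|\le c. \tag{3}$$

For a picture $P$ and nonnegative functions $u,v$ on $X$, define

$$g_p(A)=\min\{c,\,|\Gamma_r(p)\cap A|\},\qquad G_P(A)=\sum_{p\in P}g_p(A),$$

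$$F_{u,v}(A)=u(A)+\sum_{p\in X}v(p)\,g_p(A).$$

At most $g_p(A)$ pixels of $A$ can be charged to $p$. Hence $Q(A)\le G_P(A)$ whenever $Q$ $(r,c)$-fits $P$. Also, $G_P(A)\le cP(\Gamma_r(A))$ for every $P$ and $A$.

One may view $v$ as a fractional template, and $u(q)$ as additional capacity that only the pixel $q$ may use.

*The algorithm:* Let $Q_1,\dots,Q_N$ be the examples.

1) Minimize $u(X)+c\,v(X)$ over $u,v\ge0$, subject to $Q_j(A)\le F_{u,v}(A)$ for all $j$ and $A$.

2) Maximize $w(X)$ over $w:X\to[0,1]$, subject to $w(A)\le G_{Q_j}(A)$ for all $j$ and $A$.

3) Output the rule that accepts $Q$ when $Q(A)\le F_{u,v}(A)$ and $w(A)\le G_Q(A)$ for all $A$.

If $P$ is the template, then $(u,v)=(0,P)$ and $w=P$ are feasible. The sets of optimal solutions are compact, and we take the lexicographically first solution of each program. The first program is a variant of the usual relaxation of capacitated facility location, where exchange arguments like the one below are familiar [13].

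*1) Running time:* By the max-flow min-cut theorem, a function $h\ge0$ satisfies $h(A)\le F_{u,v}(A)$ for all $A$ if and only if there are numbers $f(q,p)$, for $q\in\Gamma_r(p)$, with

$$0\le f(q,p)\le v(p),\qquad \sum_q f(q,p)\le c\,v(p),\qquad u(q)+\sum_p f(q,p)\ge h(q).$$

Since $G_Q=F_{0,Q}$, both programs and the test in step 3) are linear programs of size polynomial in $n$ and $N$.

*2) No counterexample is accepted:* Fix $A\subseteq X$, and put $A'=\Gamma_{s-1}(A)$ and $B=X\setminus A'$. Then $A$ and $B$ are at distance at least $s$, and $\Gamma_r(A')\subseteq\Gamma_R(A)$. We show that the optimal solutions satisfy

$$F_{u,v}(A)\le c\,P(\Gamma_R(A)), \tag{4a}$$

$$P(A)\le w(A'). \tag{4b}$$

For (4a), we replace the solution near $A$ by the true template, and compensate the pixels of $B$ individually. Define

$$v'=v\cdot 1_{X\setminus\Gamma_r(A)}+1_{P\cap\Gamma_R(A)},$$

$$u'(q)=u(q)\,1_{X\setminus A}(q)+v\big(\Gamma_r(A)\cap\Gamma_r(q)\big)\,1_B(q).$$

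For every $Z\subseteq X$,

$$
\begin{aligned}
F_{u',v'}(Z)={}&u(Z\setminus A)+\sum_{p\in\Gamma_r(A)}v(p)\,|\Gamma_r(p)\cap Z\cap B|\\
&+\sum_{p\notin\Gamma_r(A)}v(p)\,g_p(Z)+\sum_{p\in P\cap\Gamma_R(A)}g_p(Z).
\end{aligned}
$$

The first three terms add up to at least $F_{u,v}(Z\cap B)\ge Q_j(Z\cap B)$. The last is at least $G_P(Z\cap A')\ge Q_j(Z\cap A')$. Hence $(u',v')$ is feasible, and its cost is at least that of $(u,v)$:

$$0\le c\,P(\Gamma_R(A))-u(A)-\sum_{p\in\Gamma_r(A)}v(p)\big(c-|\Gamma_r(p)\cap B|\big).$$

For $p\in\Gamma_r(A)$ we have $c-|\Gamma_r(p)\cap B|\ge g_p(A)$. This is immediate if $\Gamma_r(p)$ misses $B$, and follows from (3) otherwise. Substitution gives (4a).

For (4b), let $w'$ equal $P$ on $A$, equal $w$ on $B$, and vanish elsewhere. For every $p$ and $Z$,

$$g_p(Z\cap A)+g_p(Z\cap B)\le g_p(Z).$$

This is clear if a term on the left is zero. Otherwise the left side is at most $|\Gamma_r(p)\cap Z|$, and at most $c$ by (3). Since $P$ fits $Q_j$ and $w$ is feasible,

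$$w'(Z)\le G_{Q_j}(Z\cap A)+G_{Q_j}(Z\cap B)\le G_{Q_j}(Z).$$

Thus $w'$ is feasible, and $w'(X)\le w(X)$ is exactly (4b).

If $Q$ is accepted, then for every $A$,

$$Q(A)\le F_{u,v}(A)\le cP(\Gamma_R(A)),$$

$$P(A)\le w(A')\le G_Q(A')\le cQ(\Gamma_R(A)).$$

By (1), $Q$ is an $(R,c)$-copy of $P$.

*3) Number of examples:* We use the argument of Calafiore and Campi [3] for sampled convex programs. Consider either program on $N+1$ examples. Let $d$ be its number of variables, and $z^*$ its solution.

Let $K_j$ be the convex set defined by the constraints of example $j$. Let $K_0$ be the set of points in the domain that have a better objective value than $z^*$, or have the same value and precede it lexicographically. This set is also convex.

The sets $K_0,\dots,K_{N+1}$ have no common point. By Helly's theorem, some subfamily of at most $d+1$ sets has none. It includes $K_0$, because all the other sets contain $z^*$. Deleting an example outside this subfamily therefore leaves the solution unchanged, and that solution satisfies the constraints of the deleted example.

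The two programs have $2n^2$ and $n^2$ variables. Hence (2) applies with $\Delta=3n^2$, which proves part a). □

*Example:* For the concept of [17], with $C=c=k^2$ and $R=r$, the bound is $O(n^2)$ for every $k$. In this special case the same order is obtained by running Valiant's algorithm on the $2n^2$ relevant clauses.

This order is optimal whenever $n\ge4r+16$. Let $E$ be the set of pixels whose coordinates are both even and lie in $[r+2,n-r-1]$. For $p\in E$, put $P_p=(X\setminus E)\cup\{p\}$ and $Q_p=X\setminus\Gamma_r(p)$. Every pixel is within distance 1 of $X\setminus E$. For $q\in E$, the only pixel whose neighborhood misses $Q_q$ is $q$ itself. Thus $Q_q$ is a copy of $P_p$ exactly when $q\ne p$, and the Exclusion Lemma gives $\Omega(n^2)$.

### B. Tolerance in Ink

We prove part b). It suffices to treat $R=r$ and $C=c+1$. Put $L=5rc$, and call the intersection of $X$ with a square of side $L+2r$ a *window*. The rule accepts $Q$ if, on each window, $Q$ agrees with some example. This is Valiant's algorithm [20] with clauses confined to windows.

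An example is rejected by the others only if it has a pattern on some window that none of them has. Hence (2) applies with $\Delta=(n+L+2r)^2\,2^{(L+2r)^2}$.

Let $Q$ be accepted, and fix $A\subseteq X$. As in the shifting technique of [10], cut $A$ into pieces $A_i$ by a uniformly shifted grid of $L\times L$ tiles. Each $\Gamma_r(A_i)$ lies in a window, on which $Q$ agrees with a copy of $P$. By (1),

$$Q(A_i)\le cP(\Gamma_r(A_i)),\qquad P(A_i)\le cQ(\Gamma_r(A_i)).$$

The expected number of tiles that meet a given $k\times k$ square is $(1+2r/L)^2\le1+1/c$. This bounds the expected number of sets $\Gamma_r(A_i)$ that contain a given pixel of $\Gamma_r(A)$. Summing over $i$ and taking expectations gives

$$Q(A)\le(c+1)P(\Gamma_r(A)),\qquad P(A)\le(c+1)Q(\Gamma_r(A)).$$

Therefore $Q$ is an $(r,c+1)$-copy of $P$. □

## V. Nonlearnable Copies

Throughout this section $C=c$ and $c+s^2\le k^2$. In particular, $s\le2r$ and $R<3r$.

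We construct pictures with surplus pixels that can be passed over long distances by changing the charges. A surplus can escape only through a switch that both the template and the copy have turned on. For $x,y\in\{0,1\}^T$, let $x\wedge y$ denote their coordinatewise conjunction.

*The Switch Lemma:* Let $\Phi$ be one of the following functions of $T$ variables:

i) the disjunction of $T=m^2$ variables;

ii) a conjunction of $m$ disjunctions, each on its own $t$ variables, where $T=mt$;

iii) when $c=1$, any formula over $\wedge,\vee$ in which each variable occurs once.

Then there are pictures $P_x$ and $Q_y$, computable in polynomial time from $x$ and from $y$ respectively, such that:

- if $\Phi(x\wedge y)=1$, then $Q_y$ is an $(r,c)$-copy of $P_x$;
- if $\Phi(x\wedge y)=0$, then $Q_y$ is not an $(R,c)$-copy of $P_x$.

The side of the pictures is $O(km)$ in case i), and $O(kT)$ in the other cases.

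Padding with white pixels preserves both properties. We prove the lemma for $c\ge2$ in Section V-A, and for $c=1$ in Section V-B.

### A. Trees of Blots

Place a *site* $(i,j)$ at the pixel $2r(j+i,\,j-i)$, translating the whole construction into $X$ at the end. Two sites that are $h$ steps apart in the $(i,j)$ grid are at distance $2rh$. The *square* of a site is its $k\times k$ neighborhood. The squares of adjacent sites share exactly one corner pixel, and other squares are disjoint.

*1) The forest:* For $1\le a\le m$ take a *trunk* $\{(i,5a):0\le i\le3t\}$. For $1\le b\le t$ add a *stem* $(3b,5a+1)$ and a *leaf* $\ell_{ab}=(3b,5a+2)$. Joining adjacent sites gives $m$ trees, which serve for case ii). For case i) take $t=m$, and join the trunks into a single tree by adding the sites $(0,j)$, $5\le j\le5m$.

In both cases, $\Phi(x\wedge y)=1$ means that every tree has a leaf with $x_{ab}=y_{ab}=1$. All degrees are at most 3, and the construction fits in a picture of side $O(k(m+t))$.

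From now on we use pixel coordinates. The only other sites of the forest within two steps of a leaf $\ell$ are $\ell-(2r,2r)$ and $\ell-(4r,4r)$.

*2) The pictures:* In the square of every site of the forest, blacken exactly $c+1$ pixels, including the corners shared with its neighbors. This is possible because $3\le c+1\le k^2$.

In the square of a leaf $\ell$, the shared corner is $\ell-(r,r)$. Choose the other $c$ black pixels outside the $s\times s$ block at that corner. This is possible because $c\le k^2-s^2$. Let one of them be $\ell+(r,r)$, and call a second one the *switch pixel*.

The picture $Q_y$ is obtained by whitening the switch pixel of each $\ell_{ab}$ with $y_{ab}=1$.

The picture $P_x$ consists of the sites of the forest, with one exception. Each leaf $\ell=\ell_{ab}$ with $x_{ab}=0$ is removed and replaced by two *substitutes*, $\ell+(s,0)$ and $\ell+(0,s)$. Every pixel in the square of $\ell$ outside the $s\times s$ block is within distance $r$ of a substitute. We call the sites that remain *present*.

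*3) The case $\Phi(x\wedge y)=1$:* Charge each present site to a black pixel in its square. Charge both substitutes of a removed leaf $\ell$ to $\ell+(r,r)$, which is within distance $r$ since $s\le2r$. No pixel is charged more than twice, so $P_x$ $(r,c)$-fits $Q_y$.

For the other direction, root each tree at a leaf with $x_{ab}=y_{ab}=1$. Charge each corner shared by two present sites to the one nearer the root. Charge all other black pixels in the square of a present site to that site. The root has only $c$ black pixels in its square. Every other present site has at most $c+1$, and one of them is charged to its parent. The unshared black pixels of a removed leaf, at most $c$ in number, are charged to its substitutes. Hence $Q_y$ $(r,c)$-fits $P_x$.

*4) The case $\Phi(x\wedge y)=0$:* In some tree, no present leaf has been whitened. Its $V$ present sites form a subtree. The set $A$ of black pixels in their squares therefore has size

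$$(c+1)V-(V-1)=cV+1 .$$

We check that no other pixel of $P_x$ is within distance $R$ of $A$. A site of another tree is at distance at least $4r-r=3r$.

Now consider a substitute of any removed leaf $\ell=(\ell_1,\ell_2)$. The squares of $\ell-(2r,2r)$ and $\ell-(4r,4r)$ lie in the quadrant $\{q:q_1\le\ell_1-r,\ q_2\le\ell_2-r\}$. Their distance from the substitute is thus at least $r+s=R+1$. The square of any other present site is at distance at least $6r-r-s\ge3r$.

Hence $P_x(\Gamma_R(A))\le V$. By (1), $Q_y$ does not $(R,c)$-fit $P_x$. □

### B. Drawings That Conserve Ink

When $c=1$, a copy has exactly as many black pixels as its template, so a switch must move pixels without creating or destroying them. We give a geometric form of the classical reduction from reachability to matching [4]. Formulas have also been encoded in the Fréchet distance, to obtain lower bounds on the time needed to compute it [1].

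*1) The networks:* A *network* is a subgraph of the square grid, with distinct source and sink vertices, in which some horizontal edges are *switches*. It *conducts* if there is a path from the source to the sink that uses a switch $e$ only from left to right, and only when $x_e=y_e=1$.

For case i), take $2m$ columns. The odd columns span rows $1$ to $m+1$ and are joined along row $m+1$, which holds the source. The even columns span rows $0$ to $m$ and are joined along row $0$, which holds the sink. In each of the rows $1,\dots,m$, put a switch from column $2a-1$ to column $2a$, for $1\le a\le m$.

Case ii) is an instance of case iii), for which we use the usual series-parallel network, with the terminals at the two upper corners. A variable is a single switch. For $\wedge$, place two networks side by side and join them by an edge. For $\vee$, place one below the other, and join their left terminals and their right terminals through a new column on each side. The result has side $O(T)$.

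In all cases the network conducts exactly when $\Phi(x\wedge y)=1$.

*2) The pictures:* Draw the network in both pictures with solid lines, using edges of length $11r$. On a switch $e$, take coordinates in which the edge runs from $(-3r,0)$ to $(8r,0)$, and erase the pixels strictly between $(0,0)$ and $(5r,0)$. Call the connected components of the remaining drawing *wires*. Pair each wire pixel of $P_x$ with the same pixel of $Q_y$. Then add two pairs to each switch:

| | Pixel of $P_x$ | Pixel of $Q_y$ |
|---|---|---|
| Left pair | $(r,0)$ | $(2r,0)$ if $y_e=1$, otherwise $(0,1)$ |
| Right pair | $(3r,0)$ if $x_e=1$, otherwise $(5r,1)$ | $(4r,0)$ |

The left pair *belongs* to the wire through $(0,0)$, and the right pair to the wire through $(5r,0)$. The two pixels of every pair are within distance $r$. Finally, delete the source pixel from $P_x$ and the sink pixel from $Q_y$.

*3) The network conducts:* A simple conducting path gives a sequence of distinct pairs from the source to the sink. The $Q_y$ pixel of each pair is within distance $r$ of the $P_x$ pixel of the next. Match these pixels, and keep all pairs off the path. This is a bijection with displacement at most $r$, so $Q_y$ is an $(r,1)$-copy of $P_x$.

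*4) The network does not conduct:* We claim that a pixel of $Q_y$ and a pixel of $P_x$ that belong to different wires are at distance at least $3r$. The only exception is formed by the pixels $(2r,0)$ and $(3r,0)$ of a switch with $x_e=y_e=1$.

On a single switch, this follows by comparing first coordinates. Pixels on edges with no common vertex are at distance at least $11r-1$. Suppose that the pixels lie on two edges with a common vertex. One of them does not belong to the wire of that vertex, and so lies in the far half of a switch. It is then at distance at least $6r$ from all pixels of the other edge. This proves the claim.

Let $U$ be the set of wires that can be reached from the source, and let $A$ be the set of pixels of $Q_y$ that belong to them. By the claim, every pixel of $P_x$ in $\Gamma_R(A)$ belongs to a wire of $U$. These wires contain the source but not the sink, so only $|A|-1$ pixels of $P_x$ belong to them. By (1), $Q_y$ does not $(R,1)$-fit $P_x$. This completes the proof of the Switch Lemma. □

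### C. Nonlearnability from Positive Examples

Apply case i) with $m=\Theta(n/k)$ and $T=m^2$. For each set $Y$ of $\lfloor T/2\rfloor$ switches, take the copy that turns on exactly $Y$ and the template that turns on exactly the complement of $Y$.

The copy for $Y'$ is a positive example of the template for $Y$ when $Y'\setminus Y$ is nonempty, that is, when $Y'\ne Y$. It is a counterexample when $Y'=Y$. By the Exclusion Lemma, the number of examples is at least

$$\frac12\binom{T}{\lfloor T/2\rfloor}\ \ge\ \frac{2^T}{2(T+1)}\ =\ 2^{\Omega(n^2/k^2)} .$$

This proves part c). □

Memorizing the examples gives (2) with $\Delta=2^{n^2}$. For fixed $k$, the number of examples needed is therefore $2^{\Theta(n^2)}$.

### D. Hardness with Counterexamples

Part d) follows from prediction-preserving reductions in the sense of [16]. Let $\varphi$ be a CNF with $m$ clauses on $\nu$ variables. Apply case ii) with one switch for each clause and each of the $2\nu$ literals. Let $x$ turn on a switch when its literal occurs in its clause. For an assignment $z$, let $y(z)$ turn on a switch when its literal is true. Then

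$$\Phi(x\wedge y(z))=\varphi(z).$$

The map $z\mapsto Q_{y(z)}$ is computable in polynomial time without knowing the clauses. It sends satisfying assignments to positive examples of $P_x$, and all other assignments to counterexamples. Composing it with a learning algorithm for copies, and with the rule that this algorithm outputs, learns CNF and hence DNF.

Now let $c=1$, and let $\varphi$ be any formula of size at most $S$. By Spira's theorem [19], it has an equivalent formula of depth $O(\log S)$. Move the negations to the variables and duplicate subformulas as needed. This gives a complete binary tree with alternating levels of $\wedge$ and $\vee$, with a literal at each leaf. Its depth is $O(\log S)$ and can be chosen to depend only on $S$.

Replace each leaf by a disjunction of $2\nu$ switches, one for each literal. Let $x$ turn on the switch of the literal at that leaf, and define $y(z)$ as before. Case iii) gives the same reduction, with pictures of side polynomial in $S$ and $\nu$. This proves part d). □

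## VI. Concluding Remarks

We have classified, for square neighborhoods and all fixed $r,c,R,C$, when copies with an ink bound are learnable from positive examples. They are learnable if and only if $C>c$ or $c+(R-r+1)^2>k^2$. If DNF is not learnable, the same classification holds with counterexamples. For $c=1$, the hardness of factoring Blum integers is enough for this conclusion.

A system designer thus has two ways to tolerate inaccuracy. Allowing displacement $3r$ works for every ink bound, and the theorem gives the exact smaller displacement that works for larger $c$. Allowing one more unit of ink also works, with no additional displacement, although our bound on the number of examples then has a large constant factor.

The lower bounds use specially constructed templates and distributions, and they do not exclude efficient learning when the motion of the hand is known to be random. We have not determined the best dependence on $k$ in the exponent of part c), or the boundary for neighborhoods of other shapes. We also do not know whether membership queries, as in the model studied in [9], move the boundary.
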